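\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewenvironment{proof}{{\bf Proof:}}{\hspace*{\stretch{1}} $\square$\par\medskip}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Non-explosion is $\Pi^0_2$-complete for multivariate generalized linear point processes with exponential link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multivariate generalized linear point process with exponential link can have infinitely many events in finite time, and its likelihood process is a true martingale exactly when this does not happen. We show that no algorithm decides whether it happens, even for constant integer filters and integer baselines. Non-explosion is $\Pi^0_2$-complete, and it remains so for one fixed filter matrix, of large dimension, when only the baseline varies. Thus neither the martingale property nor its failure has a complete system of checkable certificates. The expectation of the likelihood process cannot be computed to within any fixed error below $1/2$. We also construct a fixed matrix of smooth, compactly supported filters for which it is $\Pi^0_2$-hard to distinguish uniform ergodicity from almost sure explosion. The proofs encode Diophantine equations in the stationary frequencies of random walks.
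\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about the question of whether a generalized linear point process model defines a process with finitely many events on the observation window. Hansen \cite{Hansen} developed penalized likelihood estimation for these models with filters in a Sobolev space. He pointed out the importance of deciding whether the likelihood process is a true martingale, and set the question aside because his computations do not depend on the answer. The answer is affirmative precisely when the model does not explode.

The question is most pressing for the exponential link, which is the standard choice for neuron spike trains, \cite{Pillow}. Fitted models of this kind often produce diverging rates when simulated, and diagnostics based on approximations have been developed in response, \cite{Gerhard}, \cite{Chen}. The stability theory of Br\'emaud and Massouli\'e \cite{BM} concerns Lipschitz or bounded links and does not apply. Sokol and Hansen \cite{SH} give sufficient conditions for the martingale property, and Bielecki et al.\ \cite{BJKN} give criteria for explosion, non-explosion and stability of loglinear Hawkes processes. The multivariate model with constant filters was studied by Cardanobile and Rotter \cite{CR}. One would like a necessary and sufficient condition that can be checked from the parameters.

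We show that for the multivariate model there is no such condition, and we determine the exact difficulty of the problem. Fix an integer matrix of constant filters and let the baseline run through an arithmetic progression of integer vectors. The sets of indices that can arise as the non-explosive ones are precisely the $\Pi^0_2$ sets. Non-explosion is therefore as hard as deciding whether a program halts on all inputs, which is strictly harder than the halting problem. We also show that the probability of explosion cannot be approximated, and we carry the hardness over to a family of smooth filters with bounded support, where it applies to the existence of a stationary version as well.

Long-run stability is known to be undecidable for saturated linear systems, \cite{BBKT}, for constrained random walks, \cite{Gamarnik}, and for Skorokhod problems with a given initial state, \cite{GK}. Closest to our work, Baeumer and Kresin \cite{BK} recently proved that stationarity is undecidable for signed Hawkes processes with the link $x_+$. With that link and bounded filters there is no explosion, so the question studied here does not arise. Kaminski and Katoen \cite{KK} showed that almost sure termination of probabilistic programs is $\Pi^0_2$-complete. The easy half of our classification, membership in $\Pi^0_2$, is of the same nature as theirs.

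The usual reductions simulate a machine step by step and rely on wrong transitions being impossible. With the exponential link every finite sequence of events has positive probability, so every transition can go wrong. We use time averages instead, which are insensitive to finitely many events. The key ingredient is a random walk with log-linear rates from whose stationary frequencies an integer parameter can be read off exactly. Independent copies then evaluate polynomials, as in stochastic computing, \cite{Gaines}, and the hardness comes from the negative solution of Hilbert's tenth problem.

\section{Setup}

We write $\N=\{0,1,\ldots\}$. Let $N=(N_1,\ldots,N_p)$ be a multivariate counting process with intensities
\begin{equation}\label{eq:model}
\lambda^i_s=\phi\Big(\mu_i+\sum_{j=1}^p\int_{-\infty}^{s-}g_{ij}(s-v)\,\dd N_{j,v}\Big),\qquad i=1,\ldots,p.
\end{equation}
Here $\mu$ is the \emph{baseline} and the \emph{filters} $g_{ij}$ are bounded and continuous. We call $s-v$ the \emph{lag} of an event at time $v$. Unless stated otherwise, $\phi=\exp$ and there are no events before time $0$.

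The process can be constructed one event at a time. We let $Q$ denote its law, $\tau_1<\tau_2<\cdots$ its event times and $\zeta=\lim_n\tau_n$ its explosion time. The intensities determine the law up to time $\zeta$, \cite{Jacod}. The model is \emph{non-explosive} if $Q(\zeta=\infty)=1$.

Under the reference measure $P$ the components are independent Poisson processes with rate 1, and the likelihood process is
$$\mathcal{L}_t=\exp\Big(pt+\sum_{i=1}^p\int_0^t\log\lambda^i_s\,\dd N_{i,s}-\sum_{i=1}^p\int_0^t\lambda^i_s\,\dd s\Big).$$
It is a $P$-supermartingale. On the set of paths with exactly $n$ events in $[0,t]$ it is the density of $Q$ with respect to $P$. Summing over $n$ gives
\begin{equation}\label{eq:mass}
\E_P(\mathcal{L}_t)=Q(\zeta>t).
\end{equation}
Hence $\mathcal{L}$ is a true martingale on $[0,\infty)$ if and only if the model is non-explosive.

A set $A\subseteq\N$ is $\Pi^0_2$ if $A=\{a\mid (a,x)\in W\text{ for all }x\in\N\}$ for a recursively enumerable set $W\subseteq\N^2$. A problem is $\Pi^0_2$-hard if membership in any such set reduces to it by a computable map, and it is $\Pi^0_2$-complete if it is also in $\Pi^0_2$. Complete sets exist, and neither they nor their complements are recursively enumerable, \cite{Rogers}.

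The Davis--Putnam--Robinson--Matiyasevich theorem, \cite{Mat}, states that for every recursively enumerable $W\subseteq\N^2$ there is a polynomial $D$ with integer coefficients such that $(a,x)\in W$ if and only if $D(a,x,y)=0$ for some $y\in\Z^d$. Every $\Pi^0_2$ set can thus be written as
\begin{equation}\label{eq:dioph}
A=\{a\in\N\mid \forall x\in\N\ \exists y\in\Z^d:\ D(a,x,y)=0\},\qquad d\geq1.
\end{equation}
If $A$ is itself recursively enumerable, $D$ can be taken not to depend on $x$.

\section{Results}

We begin with constant filters, $g_{ij}\equiv G_{ij}$, for which
\begin{equation}\label{eq:const}
\lambda^i_s=\exp\Big(\mu_i+\sum_{j=1}^pG_{ij}N_{j,s-}\Big).
\end{equation}
On any observation window these filters belong to all the Sobolev spaces used in \cite{Hansen}, and their roughness penalty is zero. The proofs are collected in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
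The set of pairs $(G,\mu)$ with integer entries for which (\ref{eq:const}) is non-explosive is $\Pi^0_2$. Conversely, for every $\Pi^0_2$ set $A\subseteq\N$ there are $p$, $G\in\Z^{p\times p}$ and $\mu^0,\mu^1\in\Z^p$ such that the model (\ref{eq:const}) with baseline $\mu^0+a\mu^1$, $a\in\N$, has the following properties.
\begin{enumerate}
\item[(i)] If $a\in A$, then $\mathcal{L}$ is a martingale on $[0,\infty)$.
\item[(ii)] If $a\notin A$, then $\E_P(\mathcal{L}_t)<1$ for every $t>0$.
\end{enumerate}
\end{thm}

One may think of $a$ as the strength of a constant stimulus applied to a fixed network. Taking $A$ complete gives the following consequence.

\begin{cor}\label{cor:complete}
There is a fixed integer matrix $G$ for which the set of integer baselines that make $\mathcal{L}$ a martingale in the model (\ref{eq:const}) is $\Pi^0_2$-complete. Neither this set nor its complement is recursively enumerable.
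\end{cor}

Consider any correct sufficient condition for non-explosion that comes with a mechanically checkable certificate, such as a Lyapunov function together with a formal proof of its drift inequality. The baselines it covers form a recursively enumerable set, so it misses infinitely many non-explosive baselines for this one matrix. The same is true of sufficient conditions for explosion.

The defect $1-\E_P(\mathcal{L}_t)$ in Theorem \ref{thm:main} may be very small. The next result shows that undecidability persists when it is either zero or almost one.

\begin{thm}\label{thm:gap}
There are a fixed integer matrix $G$ and a computable map $(a,r)\mapsto\mu(a,r)$ from $\N^2$ to integer baselines such that the following holds for (\ref{eq:const}). If the $a$'th Turing machine halts, then $\mathcal{L}$ is a martingale on $[0,\infty)$. If it does not halt, then
$$\E_P(\mathcal{L}_t)\leq2^{-r}\qquad\text{for all }t\geq2^{-r}.$$
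In particular, for no $\epsilon<1/2$ is there an algorithm that computes $\E_P(\mathcal{L}_1)$ from the baseline with error at most $\epsilon$.
\end{thm}

It does not help to keep the intensities away from zero, for instance by using the link $\theta+e^x$ with $\theta>0$.

\begin{prop}\label{prop:link}
Statements (i) and (ii) of Theorem \ref{thm:main} hold, with the same $G$, $\mu^0$ and $\mu^1$, for every continuous and strictly positive $\phi$ with $\sup_x|\phi(x)-e^x|<\infty$.
\end{prop}

\subsection{Smooth filters with bounded support}

Fix two $C^\infty$ functions $\psi,\chi:[0,\infty)\to[0,1]$. The function $\psi$ is non-increasing, equals 1 on $[0,2]$ and vanishes on $[3,\infty)$. The function $\chi$ equals 1 on $[2,9]$ and vanishes outside $(1,10)$. We consider the exponential link and the filters
\begin{equation}\label{eq:smooth}
g_{ij}=G_{ij}\psi-B_i\chi,\qquad B_i\in\N.
\end{equation}
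An \emph{initial condition} is a finite configuration of events in $(-10,0]$. The configuration in $(t-10,t]$, shifted back by $t$, is a Markov process, which we call the \emph{window process}. A \emph{stationary version} is a stationary, locally finite point process on $\mathbb{R}$ with the intensities (\ref{eq:model}) relative to its own history.

\begin{thm}\label{thm:smooth}
For every $\Pi^0_2$ set $A$ there are $G$, $\mu^0$ and $\mu^1$ as in Theorem \ref{thm:main}, and $B_1,\ldots,B_p\in\N$, such that the model with filters (\ref{eq:smooth}) and baseline $\mu^0+a\mu^1$ has the following properties for some $\delta=\delta(a)>0$.
\begin{enumerate}
\item[(i)] If $a\in A$, there is no explosion from any initial condition and there is exactly one stationary version. For every initial condition the law of the window process at time $t$ is within total variation distance $(1-\delta)^{\lfloor t/18\rfloor}$ of the stationary law.
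\item[(ii)] If $a\notin A$, then $Q(\zeta>t)\leq(1-\delta)^{\lfloor t/19\rfloor}$ for every initial condition, and there is no stationary version.
\end{enumerate}
\end{thm}

For one fixed matrix of smooth filters, the martingale property and the existence of a stationary version are thus both $\Pi^0_2$-hard as properties of the baseline.

\section{Example}\label{sec:example}

We describe here the random walk on which the construction rests. Let $\rho(v)=1+e^v$. For a parameter $n\in\Z$, consider the walk on $\Z$ that jumps from $w$ to $w\pm1$ at the rates
$$b^+_n(w)=e^{-w}\rho(w-1)\rho(w-n-1),\qquad b^-_n(w)=e^{-w-1}\rho(w)\rho(w-n).$$
Each rate is a sum of four exponentials of affine functions of $(n,w)$ with integer coefficients. The walk is therefore a signed sum of eight components of a model of the form (\ref{eq:const}). With
$$\nu_n(w)=\frac{e^{2w}}{\rho(w)\rho(w-1)\rho(w-n)\rho(w-n-1)}$$
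we have the detailed balance relation
\begin{equation}\label{eq:balance}
\nu_n(w)b_n^+(w)=\nu_n(w+1)b_n^-(w+1)=\frac{e^w}{\rho(w)\rho(w-n)}.
\end{equation}
The right hand side is summable in $w$, so the jump chain is positive recurrent and the walk does not explode. Its stationary distribution is $\pi_n=\nu_n/Z_n$, where $Z_n=\sum_w\nu_n(w)$.

Now define
$$f_n(w)=(1-e^{-n})b_n^+(w),\qquad h_n(w)=(1-e^{-1})e^{-w}\rho(w-n)\rho(w-n-1).$$
With $\sigma(v)=e^v/\rho(v)$ the logistic function, direct computation gives
$$\nu_n(w)f_n(w)=\sigma(w)-\sigma(w-n),\qquad \nu_n(w)h_n(w)=\sigma(w)-\sigma(w-1).$$
Both sums over $w$ telescope, and
\begin{equation}\label{eq:read}
\sum_{w\in\Z}\nu_n(w)f_n(w)=n,\qquad\sum_{w\in\Z}\nu_n(w)h_n(w)=1.
\end{equation}
Although $n$ enters the rates only through exponentials, it is recovered exactly as a ratio of two time averages.

For two independent walks, the function $f_n(w_1)f_n(w_2)-2h_n(w_1)h_n(w_2)$ has stationary mean $(n^2-2)/Z_n^2$. Expand it as a signed sum of exponentials and add one component for each term, with that exponential as its intensity. Let $S$ be the correspondingly signed sum of their counts. By the ergodic theorem, $S(u)/u\to(n^2-2)/Z_n^2$.

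Finally, add $S$ to every log-intensity. The model is still of the form (\ref{eq:const}), and the effect is only a change of time. The new process explodes at time $\int_0^\infty e^{-S(u)}\dd u$, which is finite if and only if $n^2>2$.

The general construction uses this device to test the sign of $2D^2-1$. A Poisson component proposes the value of $x$ in (\ref{eq:dioph}), and a progressively slower walk searches through the values of $y$.

\section{Discussion}

The likelihood computations in \cite{Hansen} are valid whether or not the fitted model explodes. Our results show that for the multivariate model with exponential link no general procedure can settle that question afterwards. By (\ref{eq:mass}), $\E_P(\mathcal{L}_t)$ is also the constant needed to normalize the likelihood conditionally on non-explosion, and by Theorem \ref{thm:gap} it cannot be computed in general. An estimation method that certifies non-explosion has to exclude some non-explosive models.

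The construction has limitations. The dimension $p$ is fixed but large, and we have not tried to reduce it. We use exact integer relations between the parameters, so nothing is claimed about generic parameter values. Our filters are constant near lag zero, which leaves out exponential kernels. Finally, we do not claim that the stationary version in Theorem \ref{thm:smooth} has finite mean intensity.

\section{Proofs}\label{sec:proofs}

We fix $A$ and $D$ as in (\ref{eq:dioph}) and write $z=(a,x,y)\in\Z^{d+2}$. The norm $|\cdot|$ is the $\ell_1$-norm. The letter $C$ denotes constants that depend only on $D$, and $\Theta$ denotes a quantity of the form $e^{C(1+|z|)}$. Both may change from line to line.

Write $2D^2-1=\sum_\alpha c_\alpha z^\alpha$, and let $q\geq1$ bound the degree in each variable. We use a vector $w=(w_{jl})$ of walks, $1\leq j\leq d+2$ and $1\leq l\leq q$, where $w_{jl}$ has parameter $z_j$. For fixed $z$ the walks are independent, with stationary distribution $\pi_z=\bigotimes_{j,l}\pi_{z_j}$. Define
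$$F(z,w)=\sum_\alpha c_\alpha\prod_{j=1}^{d+2}\Big(\prod_{l\leq\alpha_j}f_{z_j}(w_{jl})\prod_{l>\alpha_j}h_{z_j}(w_{jl})\Big).$$
By (\ref{eq:read}),
\begin{equation}\label{eq:drift}
m(z):=\sum_w\pi_z(w)F(z,w)=\frac{2D(z)^2-1}{\prod_jZ_{z_j}^q}.
\end{equation}
Thus $m(z)<0$ if $D(z)=0$, and $m(z)>0$ otherwise.

By an \emph{exponential sum} we mean a finite sum, with repetitions allowed, of terms $e^\ell$ with $\ell$ an affine function of $(z,w)$ with integer coefficients. Expanding the products gives $F=F_1-F_2$ with exponential sums $F_1$ and $F_2$. Put
$$F_0=1+\sum_{j,l}\big(b^+_{z_j}(w_{jl})+b^-_{z_j}(w_{jl})\big),\quad F^+=2F_1+F_0,\quad F^-=F_1+F_2+F_0.$$
Then $F=F^+-F^-$, and for all real arguments
\begin{equation}\label{eq:dom}
F^+\leq2F^-,\qquad 1\leq F_0\leq F^-.
\end{equation}
In every term of $F^\pm$ the coefficient of each $w_{jl}$ in the exponent is $-1$, $0$ or $1$.

The model is described by the variables $x,y,k,w,S$, which all start at zero, and by a positive integer $K$ to be chosen in Lemma \ref{lem:frozen}. It has the following components.
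\begin{itemize}
\item One \emph{guess} component has intensity 1 and increases $x$ by 1.
\item For each $(j,l)$, each sign and each term $e^\ell$ of $b^\pm_{z_j}(w_{jl})$, a \emph{walk} component has intensity $e^{S+\ell}$ and changes $w_{jl}$ by $\pm1$.
\item For each $j\leq d$ and each sign, a \emph{search} component has intensity $e^{S-Kk\mp y_j}$. It changes $y_j$ by $\pm1$ and increases $k$ by 1.
\item For each term $e^\ell$ of $F^+$, an \emph{up} component has intensity $e^{S+\ell}$ and increases $S$ by 1. For each term $e^\ell$ of $F^-$, a \emph{down} component has intensity $e^{S+\ell}$ and decreases $S$ by 1.
\end{itemize}
The five variables are linear functions, with integer coefficients, of the vector $\mathbf{n}$ of counts. The vector of log-intensities is therefore $\mu^0+a\mu^1+G\mathbf{n}$ for an integer matrix $G$ and integer vectors $\mu^0,\mu^1$, none of which depends on $a$. Note that $|y|\leq k$ whenever $\mathbf{n}$ has non-negative entries.

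All components other than the guess component are called \emph{internal}. A \emph{state} is an integer value of $(x,y,k,w,S)$ with $x\geq0$ and $|y|\leq k$. The \emph{frozen system} consists of the internal components with $x$ held fixed.

Dividing all intensities of the frozen system by $e^S$ gives the \emph{operational process}, whose time we denote by $u$. It has a triangular structure. The pair $(y,k)$ is an autonomous Markov chain with total jump rate at most $2d$. Given its path, the walks are independent and have the current parameters $z_j$. Given both, the up and down events form Poisson processes with intensities $F^\pm(z(u),w(u))$. In particular, the operational process does not explode, and it has infinitely many events. The explosion time of the frozen system is therefore
\begin{equation}\label{eq:timechange}
\zeta^{\mathrm{fr}}=\int_0^\infty e^{-S(u)}\,\dd u.
\end{equation}

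We first estimate how quickly $S$ averages when $z$ is fixed.

\begin{lem}\label{lem:average}
We have $\Theta^{-1}\leq|m(z)|\leq\Theta$. If $z$ is held fixed and $w(0)\sim\pi_z$, then in operational time, for all $T\geq0$,
$$\E\sup_{u\leq T}|S(u)-S(0)-m(z)u|\leq\Theta\,(1+T)^{11/12}.$$
\end{lem}

\begin{proof}
We have $e^{-|j|}\leq\rho(v-j)/\rho(v)\leq e^{|j|}$ and $e^{-|v|}/4\leq e^v/\rho(v)^2\leq e^{-|v|}$. So if $n$ is a coordinate of $z$, then up to factors between $\Theta^{-1}$ and $\Theta$ the quantities $Z_n$, $\pi_n(v)$ and $\pi_n(v)b_n^+(v)$ equal $1$, $e^{-2|v|}$ and $e^{-|v|}$, respectively. The bounds on $m(z)$ follow from (\ref{eq:drift}), since $2D(z)^2-1$ is an odd integer. Moreover, $F^\pm\leq\Theta e^{|w|}$, and hence
\begin{equation}\label{eq:moment}
\sum_w\pi_z(w)F^\pm(z,w)^{3/2}\leq\Theta.
\end{equation}

For a function $\eta$ on $\Z$, bound $(\eta(v)-\eta(0))^2$ by $|v|$ times the sum of the squared increments between $0$ and $v$. Interchanging the sums gives
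\begin{align*}
\mathrm{Var}_{\pi_n}(\eta)&\leq\sum_v\pi_n(v)(\eta(v)-\eta(0))^2\leq\Theta\sum_ve^{-|v|}(\eta(v+1)-\eta(v))^2\\
&\leq\Theta\sum_v\pi_n(v)b_n^+(v)(\eta(v+1)-\eta(v))^2.
\end{align*}
Each walk is reversible, so it has spectral gap at least $\Theta^{-1}$, and the same holds for the vector of independent walks. Consequently, for a function $\eta$ of $w$ with $|\eta|\leq M$,
$$\mathrm{Var}\Big(\int_0^u\eta(w(v))\,\dd v\Big)\leq\Theta uM^2.$$

We may assume that $T\geq1$. Let $m^\pm$ be the stationary mean of $F^\pm$, and split $F^\pm=(F^\pm\wedge M)+(F^\pm-M)_+$ with $M=T^{1/3}$. By the variance bound and (\ref{eq:moment}), for $u\leq T$,
$$\E\Big|\int_0^uF^\pm(z,w(v))\,\dd v-m^\pm u\Big|\leq\Theta T^{1/2}M+\Theta TM^{-1/2}\leq\Theta T^{5/6}.$$
Let $S^+(u)$ and $S^-(u)$ count the up and down events. Their Poisson fluctuations have $L_1$-norm at most $(m^\pm T)^{1/2}$, so $\E|S^\pm(u)-m^\pm u|\leq\Theta T^{5/6}$. Divide $[0,T]$ into $J=\lceil T^{1/12}\rceil$ equal intervals. Since $S^\pm$ is non-decreasing,
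$$\E\sup_{u\leq T}|S^\pm(u)-m^\pm u|\leq J\,\Theta T^{5/6}+m^\pm T/J\leq\Theta T^{11/12}.$$
The lemma follows because $S-S(0)=S^+-S^-$ and $m=m^+-m^-$.
\end{proof}

The next lemma is the core of the argument. It is essential that it holds from every state.

\begin{lem}\label{lem:frozen}
There are integers $K$ and $C_1$, depending only on $D$, such that the following holds for every $a\in\N$ and every initial state of the frozen system.
\begin{enumerate}
\item[(a)] If $D(a,x,y)=0$ for some $y\in\Z^d$, then $\zeta^{\mathrm{fr}}=\infty$ almost surely.
\item[(b)] If $D(a,x,y)\neq0$ for all $y\in\Z^d$, then $\zeta^{\mathrm{fr}}<\infty$ almost surely.
\item[(c)] In case (b), let $r\in\N$ and suppose that $x,y,k,w$ start at zero and that $S(0)\geq2^{C_1(1+a+r)}$. Then $\zeta^{\mathrm{fr}}\leq2^{-r-1}$ with probability at least $1-2^{-r-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
We work in operational time. Let $k_0$ be the initial value of $k$. For $k\geq k_0$, \emph{period} $k$ is the interval $[u_k,u_{k+1}]$ during which the counter equals $k$. Let $Y_k$ be the value of $y$ in that period, and put $z^k=(a,x,Y_k)$ and $m_k=m(z^k)$. The length of the period is
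$$\Delta_k=\frac{e^{Kk}E_k}{\kappa(Y_k)},\qquad\kappa(y)=\sum_{j=1}^d(e^{y_j}+e^{-y_j}),$$
where the $E_k$ are independent standard exponential variables, independent of $(Y_k)$. The chain $(Y_k)$ moves from $y$ to the neighbor with $j$'th coordinate $y_j\pm1$ with probability $e^{\mp y_j}/\kappa(y)$. It is irreducible, and it is reversible with respect to the finite measure $\kappa(y)\exp(-\sum_jy_j^2)$. Hence it visits every point of $\Z^d$ infinitely often.

\emph{Averaging over the periods.} We have $\nu_{n+1}(v)/\nu_n(v)=\rho(v-n)/\rho(v-n-2)\in[1,e^2]$, and thus $\pi_n\leq e^2\pi_{n\pm1}$. It follows that $\pi_{z^k}\leq e^{2q}\pi_{z^{k+1}}$. During period $k$ the dynamics of $w$ preserves $\pi_{z^k}$. By induction, the conditional law of $w(u_k)$ given the path of $(y,k)$ is at most
$$\frac{e^{2qk}}{\pi_{z^{k_0}}(w(0))}\,\pi_{z^k}.$$
Define
$$\epsilon_k=\sup_{u_k\leq u\leq u_{k+1}}|S(u)-S(u_k)-m_k(u-u_k)|.$$
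We apply Lemma \ref{lem:average} conditionally on the path of $(y,k)$, and use that $|Y_k|\leq k$ and $\E(1+\Delta_k)^{11/12}\leq2e^{11Kk/12}$. This gives an integer $C_0\geq1$, depending only on $D$ and not on $K$, such that $|m(z)|\leq e^{C_0(1+|z|)}$ and, for all $k\geq k_0$,
\begin{equation}\label{eq:bounds}
|m_k|\geq\Lambda^{-1}e^{-C_0k},\qquad 2\leq\kappa(Y_k)\leq\Lambda e^k,\qquad\E\,\epsilon_k\leq\Lambda e^{(C_0+11K/12)k}.
\end{equation}
The constant $\Lambda\geq1$ depends on $a$ and the initial state, but not on $S(0)$. In the situation of (c) we can take $\Lambda=e^{C(1+a)}$.

We choose
$$K=24C_0+48,\qquad\gamma=K-C_0-3,$$
so that $C_0+11K/12=\gamma-1$. For $R\geq1$ let $\Omega_R$ be the event that
$$R^{-1}e^{-k}\leq E_k\leq Re^k\quad\text{and}\quad\epsilon_k\leq Re^{\gamma k}\qquad\text{for all }k\geq k_0.$$
By Markov's inequality and a union bound, $\Omega_R$ fails with probability at most $6\Lambda/R$. In particular, almost surely $\Omega_R$ holds for some $R$. On $\Omega_R$ we have, for $u$ in period $k$,
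\begin{equation}\label{eq:approx}
\Big|S(u)-S(0)-\sum_{j=k_0}^{k-1}m_j\Delta_j-m_k(u-u_k)\Big|\leq2Re^{\gamma k}.
\end{equation}

\emph{Proof of (b) and (c).} Here all the $m_j$ are positive. On $\Omega_R$, (\ref{eq:bounds}) gives $m_j\Delta_j\geq\Lambda^{-2}R^{-1}e^{(\gamma+1)j}$. Let $k_1$ be the smallest integer greater than $k_0$ with $e^{k_1}\geq(K+4)e^{\gamma+1}\Lambda^2R^2$. For $u$ in a period $k\geq k_1$ we keep only the term $j=k-1$ in (\ref{eq:approx}) and obtain
$$S(u)-S(0)\geq(K+4)Re^{\gamma k}-2Re^{\gamma k}\geq(K+2)k.$$
In the earlier periods, $S(u)-S(0)\geq-2Re^{\gamma k_1}$. With $\Xi=(K+4)Re^{\gamma k_1}$ we therefore have $S(u)\geq S(0)+(K+2)k-\Xi$ in every period $k$. Since $\Delta_k\leq Re^{(K+1)k}$, (\ref{eq:timechange}) yields
$$\zeta^{\mathrm{fr}}\leq2R\,e^{\Xi-S(0)}\qquad\text{on }\Omega_R.$$
This proves (b). In case (c) we have $k_0=0$, so $\Xi\leq C(\Lambda R)^C$. Taking $R=2^{r+4}\Lambda$ proves (c) for a sufficiently large $C_1$.

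\emph{Proof of (a).} Choose $y^*$ with $m^*=m(a,x,y^*)<0$. The set $\mathcal{K}=\{k\mid Y_k=y^*\}$ is almost surely infinite. For $k\in\mathcal{K}$ and $1\leq i\leq k-k_0$ we have $|Y_{k-i}-y^*|\leq i$. With $\Lambda_*=e^{C_0(1+a+x+|y^*|)}$ this gives
$$|m_{k-i}|\Delta_{k-i}\leq\Lambda_*e^{C_0i}e^{K(k-i)}E_{k-i}\leq\Lambda_*e^{Kk}e^{-i}E_{k-i}.$$
Put
$$c_*=\frac{|m^*|}{2\kappa(y^*)},\qquad\xi_k=c_*E_k-\Lambda_*\sum_{i=1}^{k-k_0}e^{-i}E_{k-i}.$$
Since $\gamma<K$, (\ref{eq:approx}) shows that almost surely, as $k\to\infty$ in $\mathcal{K}$,
\begin{equation}\label{eq:negative}
S(u)\leq e^{Kk}(-\xi_k+o(1))\quad\text{uniformly on the second half of period }k.
\end{equation}

Condition on $(Y_k)$. The sum in $\xi_k$ is independent of $E_k$ and has mean less than 1. Hence $\xi_k\geq1$ with probability at least $\frac12\exp(-(1+2\Lambda_*)/c_*)$, and so $\limsup_{k\in\mathcal{K}}\xi_k\geq1$ with positive probability. This upper limit is unaffected by changing finitely many of the $E_j$. By Kolmogorov's zero-one law it is at least 1 almost surely.

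There are thus infinitely many $k\in\mathcal{K}$ with $\xi_k>1/2$. For these, $E_k>1/(2c_*)$, so their lengths $\Delta_k$ tend to infinity. By (\ref{eq:negative}), $S\leq0$ on the second half of all but finitely many of these periods. The integral (\ref{eq:timechange}) therefore diverges.
\end{proof}

From now on $K$, and with it $G$, is fixed.

\medskip
\begin{proof} (Theorem \ref{thm:main} and Corollary \ref{cor:complete}).
For integer $G$ and $\mu$, the probability $Q(\tau_n>t)$ is a finite sum, over the sequences of fewer than $n$ components, of iterated integrals of exponential functions. It can be computed to any precision, uniformly in $G$, $\mu$, $n$ and $t\in\N$. The model is non-explosive if and only if for all $t,r\in\N$ there is an $n$ with $Q(\tau_n>t)>1-2^{-r}$. A strict inequality between computable numbers is recursively enumerable, so this is a $\Pi^0_2$ condition.

For the converse we use the model constructed above. Suppose that $a\in A$. The guess component is a Poisson process, and between its events the internal components evolve as the frozen system from some state. Lemma \ref{lem:frozen}(a) applies to every value of $x$, so there is no explosion.

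Suppose that $a\notin A$, and choose $x^*$ with $D(a,x^*,y)\neq0$ for all $y$. Let $t>0$ and $c\in\N$. With positive probability the events in $[0,t/2]$ are exactly $x^*$ guess events and $c$ up events. From the resulting state the frozen system explodes after a time $e^{-c}\zeta^0$, by (\ref{eq:timechange}). Here the law of $\zeta^0$ does not depend on $c$, and $\zeta^0<\infty$ almost surely by Lemma \ref{lem:frozen}(b). For large $c$ this time is less than $t/2$ with positive probability. Independently, the guess component has no event in $(t/2,t]$ with probability $e^{-t/2}$. Thus $Q(\zeta\leq t)>0$.

Statements (i) and (ii) now follow from (\ref{eq:mass}), and the corollary follows by taking $A$ to be $\Pi^0_2$-complete.
\end{proof}

\begin{proof} (Theorem \ref{thm:gap}).
Let $A$ be the set of indices of halting machines, and choose $D$ not to depend on $x$. Define $\mu(a,r)$ by adding $2^{C_1(1+a+r)}$ to the internal coordinates of $\mu^0+a\mu^1$. This amounts to starting $S$ at that value. If $a\in A$ there is no explosion, as in the preceding proof. If $a\notin A$, the frozen system explodes by time $2^{-r-1}$ except with probability $2^{-r-1}$, by Lemma \ref{lem:frozen}(c). A guess event occurs by that time with probability at most $2^{-r-1}$. Hence $Q(\zeta>2^{-r})\leq2^{-r}$, and (\ref{eq:mass}) gives the bound. An algorithm with error $\epsilon<1/2$, applied with $2^{-r}<1-2\epsilon$, would decide the halting problem.
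\end{proof}

\begin{proof} (Proposition \ref{prop:link}).
Let $\theta=\sup|\phi-\exp|$. From a common state, couple the processes with links $\phi$ and $\exp$ so that each component jumps in both at the smaller of the two rates. Discrepancies occur at total rate at most $p\theta$. After each discrepancy, restart the second process from the current state of the first. There are finitely many restarts in bounded time, and for $a\in A$ the second process does not explode from any state. This proves (i).

For $a\notin A$ and $t>0$, choose $0<\epsilon<\min(t/2,1/4)$ with $p\theta\epsilon<1/2$. For large $c$, the process with exponential link explodes within time $\epsilon$, with probability at least $1/2$, from the state with $x^*$ guess events and $c$ up events. So it does this without a discrepancy with positive probability. Since $\phi>0$, the first process is in that state at time $t/2$ with positive probability. This proves (ii).
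\end{proof}

We turn to the smooth filters. Let $\Gamma=\max_{i,j}|G_{ij}|$, choose an integer $H$ with $e^H\geq(2\Gamma+1)(2d+3)$, and put $B=2\Gamma(1+4\Gamma)^3$. In (\ref{eq:smooth}) we take $B_i=0$ for the guess component, $B_i=B$ for the down components, and $B_i=B+H$ for the other internal components. With $\mu=\mu^0+a\mu^1$ and
$$\mathbf{n}_j(s)=\int_{-\infty}^{s-}\psi(s-v)\,\dd N_{j,v},\qquad O_s=\sum_j\int_{-\infty}^{s-}\chi(s-v)\,\dd N_{j,v},$$
the intensities are
$$\lambda^i_s=\exp(X_i(s)-B_iO_s),\qquad X(s)=\mu+G\mathbf{n}(s).$$
The vector $\mathbf{n}(s)$ need not be integer valued, and then Lemma \ref{lem:frozen} is not available. But this happens only when some event has lag in $(2,3)$. In that case $O_s\geq1$, and the down components dominate.

We let $M_t$ denote the number of events in $(t-3,t]$. The symbols $C_a$ and $C_a'$ denote constants that may depend on $a$ but not on the history.

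\begin{lem}\label{lem:gate}
Let $t<t'\leq t+1$. Suppose that a finite history up to time $t$ is given, and that it contains an event whose lag stays in $[2,9]$ throughout $(t,t']$. Then the conditional expectation of the number of events in $(t,t']$ is at most $4\Gamma M_t+C_a$. In particular, there is no explosion in $(t,t']$.
\end{lem}

\begin{proof}
Let $\lambda^{\downarrow}$ be the total intensity of the down components and $\lambda^\circ$ that of the other internal components. The inequalities (\ref{eq:dom}) and $|y|\leq k$ hold for non-negative real $\mathbf{n}$. Apart from the factors $e^{S-B_iO_s}$, the up, walk and search components therefore have total intensity at most $2F^-+F_0+2d\leq(2d+3)F^-$. Since $O_s\geq1$,
$$\lambda^\circ\leq e^{-H}(2d+3)\lambda^\downarrow\leq\lambda^\downarrow/(2\Gamma+1).$$

Put $V=\max(0,\max_{i\text{ down}}X_i)$. Just after time $t$ we have $V\leq|\mu|+\Gamma M_t$. Between events, $V$ changes only through the decay of $\psi$ for the events counted by $M_t$. As $\psi$ is monotone, the total of these changes is at most $\Gamma M_t$. Any event increases $V$ by at most $\Gamma$. A down event does not increase $V$, and it decreases $V$ by 1 when $V\geq1$.

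Consider $V$ plus half the number of events after $t$. When $V\geq1$, the compensator of its jumps grows at rate at most
$$-\tfrac12\lambda^\downarrow+(\Gamma+\tfrac12)(\lambda^\circ+1)\leq\Gamma+\tfrac12.$$
When $V<1$ we have $\lambda^\downarrow\leq ep$, and the rate is at most $ep+\Gamma+\frac12$. Stop at $t'$ or at the $n$'th event after $t$, whichever comes first, and use that $V\geq0$. The expected number of events up to this time is at most
$$2\big(|\mu|+2\Gamma M_t+ep+\Gamma+\tfrac12\big).$$
Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{lem}\label{lem:nonexp}
If $a\in A$, the model with filters (\ref{eq:smooth}) does not explode from any initial condition.
\end{lem}

\begin{proof}
By the Markov property of the window process it suffices to consider $(0,1]$. On this interval new events have $\psi$-weight 1 and $\chi$-weight 0, so $O_s$ is a bounded function determined by the initial condition. Divide $(0,1]$ into finitely many intervals such that, on each, either some initial event has lag in $[2,3]$ throughout, or no event has lag in $(2,3)$. We proceed by induction over these intervals. Those of the first kind are covered by Lemma \ref{lem:gate}.

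On an interval of the second kind, $\mathbf{n}(s)\in\N^p$. Between guess events the internal components form the frozen system, with the intensities multiplied by $e^{-B_iO_s}$. Divide all their intensities by $e^{S-(B+H)O_s}$. The result is the operational process with additional down events, which occur at the rate $(e^{HO_s}-1)F^-$.

The walks and the search do not depend on $S$. We can therefore construct the operational process first, denoting its $S$-coordinate by $S^0$, and obtain the additional events by thinning a conditionally Poisson process with intensity $e^{H\sup O}F^-$. There are then finitely many events in bounded operational time, and $S\leq S^0$. Real time $s$ satisfies
$$\frac{\dd s}{\dd u}=e^{-S+(B+H)O_s}\geq e^{-S^0(u)}.$$
By Lemma \ref{lem:frozen}(a) the right hand side has infinite integral. The end of the interval, or the next guess event, is thus reached at a finite value of $u$, after finitely many events.
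\end{proof}

\begin{lem}\label{lem:regen}
For every $a\in\N$ there is a $\delta_0>0$ such that, from every initial condition, with probability at least $\delta_0$ either $\zeta\leq18$ or there is no event in $(8,18]$.
\end{lem}

\begin{proof}
If $M_0=0$, all intensities are at most $e^{|\mu|}$ until the next event, and the claim follows. Otherwise some initial event has lag in $[2,9]$ throughout $(2,5]$. On $\{\zeta\leq2\}$ there is nothing to prove, so we condition on a finite history up to time 2. Three applications of Lemma \ref{lem:gate} show that the conditional expectation of $M_5$ is at most $(1+4\Gamma)^3M_2+C_a'$. Hence, with conditional probability at least $1/2$,
$$\Gamma M_5\leq BM_2+2\Gamma C_a'.$$

Suppose that this inequality holds and that no event has occurred in $(5,s)$. For $s\in(5,8]$ the events counted by $M_2$ have lags in $[3,9]$, so $O_s\geq M_2$. Every internal log-intensity is then at most
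$$|\mu|+\Gamma M_5-BM_2\leq|\mu|+2\Gamma C_a'.$$
For $s>8$ we have $X(s)=\mu$, and the same bound holds. The guess component has intensity 1. The probability of no event in $(5,18]$ is therefore bounded below by a positive constant that depends only on $a$.
\end{proof}

\begin{proof} (Theorem \ref{thm:smooth}).
Let $a\in A$. By Lemmas \ref{lem:nonexp} and \ref{lem:regen}, the window process is defined for all times, and from every initial condition it is empty at time 18 with probability at least $\delta_0$. Its transition kernel for time 18 thus contracts total variation distances by the factor $1-\delta_0$, and it has a unique invariant law. Since the transition kernels commute, this law is invariant for all times, and the stated bound follows. The intensities determine the conditional law of the future given the window, so stationary versions correspond exactly to invariant laws of the window process. This proves (i).

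Let $a\notin A$. Starting from an empty window, the model agrees with (\ref{eq:const}) for one unit of time. By Theorem \ref{thm:main}(ii) it explodes during that time with some probability $\delta_1>0$. Together with Lemma \ref{lem:regen} this gives $Q(\zeta\leq19)\geq\delta_0\delta_1$ from every initial condition, and the bound in (ii) follows by the Markov property. Conditionally on its past, a stationary version would then explode almost surely, which contradicts local finiteness.
\end{proof}

\end{document}
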